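# Consensus over time-varying signed digraphs with normal Laplacians: a proof via convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontan, Wang, Hong, Shi and Altafini proved that arbitrary switching among finitely many signed Laplacians leads to consensus, provided that each Laplacian is normal and its negative is eventually exponentially positive. Their proof passes through the Perron–Frobenius theory of matrices with negative entries and the canonical form of normal matrices. In this paper the theorem is derived from the definitions, with no use of eigenvalues. Positivity shows that the squared disagreement of a single mode has decreased by some later time. Normality makes it a convex function of time, so it must be decreasing from the start. The same argument proves the discrete-time version of the theorem, and gives explicit convergence rates in both cases.

## I. Introduction

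In a network of cooperating agents, Laplacian dynamics is a form of averaging. When some of the interactions are antagonistic, and are modeled by the "repelling" signed Laplacian $L$ of [2], this interpretation is lost, and the system $\dot{\mathbf x}=-L\mathbf x$ may be unstable. Averaging reappears over long horizons if $e^{-tL}$ has positive entries for all large $t$, that is, if $-L$ is *Eventually Exponentially Positive* (EEP). For a fixed graph, the link between this property and consensus is studied in [3], [4], [5].

On a time-varying graph, a mode may be switched off long before its transition matrix turns positive. Indeed, Fontan, Wang, Hong, Shi and Altafini [1] exhibit two weight balanced EEP modes whose alternation diverges. Their main result on switching, [1, Theorem 7], is that finitely many EEP modes reach consensus under every switching signal if the Laplacians are *normal*. Its discrete-time counterpart is [1, Theorem 8].

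The difficulty is to show that each mode reduces the disagreement instantaneously. In [1] this takes five steps:

1. EEP is converted into eventual positivity of a shift $dI-L$, by [6, Theorem 3.3].
2. Eventual positivity is converted into a Perron–Frobenius (PF) property, by [7, Theorem 2.2].
3. The dominant eigenvector is identified, by [8, Lemma 1].
4. The real canonical form of a normal matrix transfers the spectral information to $L+L^\top$.
5. The Courant–Fischer theorem turns that information into a quadratic inequality.

The related arguments that we know of are spectral as well. The same canonical form is used in [5], and the recent work [9] on complex weights relies on complex PF theory. For undirected graphs, [4] applies PF theory directly to $e^{-L}$. This idea avoids the shift, but it still requires Perron's theorem and a spectral theorem.

The aim of this paper is to remove all five steps. Let $\mathbf y$ be the disagreement vector of one mode and let $f=\|\mathbf y\|^2$. If $L$ is normal, then
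$$
f''=\|(L+L^\top)\mathbf y\|^2\ge 0 .
$$
If moreover $e^{-\tau L}$ is positive and $\mathbf y(0)\neq \mathbf 0$, the Cauchy–Schwarz inequality gives $f(\tau)<f(0)$. A convex function with $f(\tau)<f(0)$ has $f'(0)<0$, and this is the instantaneous decrease that is needed. In discrete time, a second difference takes the place of the second derivative.

The ingredients are classical. Subtracting the smallest entry of a positive stochastic matrix is Doeblin's device (see [10, Chapter 4]), and the norm estimate that we combine with it is the Schur test. Convexity and log-convexity of the norm along normal, and even hyponormal, evolutions appear in [11], [12]; see [13] for related results on Markov generators. The final Lyapunov step is that of Olfati-Saber and Murray [14], and is shared with [1]. Our contribution is to use convexity to carry the contraction supplied by eventual positivity back to time zero. We have not found this argument in the literature.

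Section II fixes the terminology. Section III treats switching among normal matrices. Section IV, which is not needed for the main theorem, recovers the continuous-time criteria of [1] for a fixed digraph, again without PF theory. The proofs are collected in the appendices.

## II. Preliminary material

*Notations.* Matrices are real and of size $n\times n$, with $n\ge2$, and $[m]=\{1,\dots,m\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1^\perp$ is the subspace of vectors whose entries sum to zero. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. The inequalities $P>0$ and $P\geq 0$ are entrywise.

### A. Signed graphs and signed Laplacians

A signed digraph on $[n]$ is specified by an adjacency matrix $A$ with entries of arbitrary sign. Its signed Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. The only feature of this construction that we use is $L\mathbf 1=\mathbf 0$. We call $L$ *weight balanced* if also $L^\top\mathbf 1=\mathbf 0$. A matrix is *normal* if it commutes with its transpose.

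### B. Eventual positivity and stochastic matrices

**Definition 1.** A matrix $M$ is *EEP* if $e^{tM}>0$ for all sufficiently large real $t$. A matrix $W$ is *Eventually Stochastic* (ES) if $W\mathbf 1=\mathbf 1$ and $W^t>0$ for all sufficiently large integers $t$.

Let $P>0$ satisfy $P\mathbf 1=\mathbf 1$, and let $p$ be its smallest entry. Put
$$
R=P-p\mathbf 1\mathbf 1^\top,\qquad q(P)=1-np. \tag{1}
$$
Then $R\ge0$ and every row of $R$ sums to $q(P)$. In particular, $0\le q(P)<1$.

**Lemma 1.** *If $P>0$ and $P\mathbf 1=P^\top\mathbf 1=\mathbf 1$, then $\|P\mathbf v\|\le q(P)\|\mathbf v\|$ for all $\mathbf v\in\mathbf 1^\perp$.*

See Appendix A for the proof.

## III. Consensus on time-varying signed digraphs

### A. Problem formulation

Let $\mathbb L=\{L_1,\dots,L_m\}$ be a set of signed Laplacians, and let $\mathbb W=\{W_1,\dots,W_m\}$ be a set of signed adjacency matrices with $W_k\mathbf 1=\mathbf 1$. The two protocols are
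$$
\dot{\mathbf x}(t)=-L_{\sigma(t)}\mathbf x(t),\qquad t\in[0,\infty), \tag{2}
$$
$$
\mathbf x(t+1)=W_{\sigma(t)}\mathbf x(t),\qquad t=0,1,2,\dots \tag{3}
$$
The switching signal $\sigma$ takes values in $[m]$. In (2) it is piecewise constant, with finitely many jumps on each bounded interval. In (3) it is any sequence. No dwell time is imposed.

**Definition 2.** The set $\mathbb L$ (resp. $\mathbb W$) is a *consensus set* if, whatever the switching signal, every solution of (2) (resp. (3)) converges to a multiple of $\mathbf 1$.

For either protocol, denote the initial average and the disagreement by
$$
\alpha=\tfrac1n\mathbf 1^\top\mathbf x(0),\qquad \boldsymbol\delta(t)=\mathbf x(t)-\alpha\mathbf 1 .
$$

### B. Continuous-time protocol

The main result is [1, Theorem 7], here with an explicit rate.

**Theorem 1.** *Suppose that, for every $k\in[m]$, the signed Laplacian $L_k$ is normal and $-L_k$ is EEP. Then $\mathbb L$ is a consensus set. More precisely, choose $\tau_k>0$ such that $P_k=e^{-\tau_kL_k}>0$, and let*
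$$
c=\min_{k\in[m]}\frac{1-q(P_k)^2}{\tau_k}>0. \tag{4}
$$
*Then, for every switching signal, the solutions of (2) satisfy*
$$
\|\boldsymbol\delta(t)\|^2\le e^{-ct}\|\boldsymbol\delta(0)\|^2,\qquad t\ge0 .
$$

See Appendix A for the proof.

**Remark 1.** The proof can be read as a comparison between two graphs. Convexity shows that
$$
\tau_k(L_k+L_k^\top)-(I-P_k^\top P_k)
$$
is positive semidefinite. The matrix $I-P_k^\top P_k$ is the Laplacian of a complete undirected graph with positive weights. Hence each signed mode dissipates disagreement at least as fast as a suitably scaled cooperative network.

**Remark 2.** Finiteness of $\mathbb L$ serves only to make $c$ positive. The proof applies unchanged to an infinite family of normal EEP modes if the infimum corresponding to (4) is positive.

### C. Discrete-time protocol

The same reasoning gives [1, Theorem 8].

**Theorem 2.** *Suppose that $W_k$ is normal and ES for every $k\in[m]$. Then $\mathbb W$ is a consensus set. More precisely, choose integers $\tau_k\ge1$ such that $P_k=W_k^{\tau_k}>0$, and define $c\in(0,1]$ by (4). Then, for every switching signal, the solutions of (3) satisfy*
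$$
\|\boldsymbol\delta(t)\|^2\le(1-c)^t\|\boldsymbol\delta(0)\|^2,\qquad t\ge1 .
$$

See Appendix A for the proof.

## IV. Extension to time-invariant digraphs without normality

For a fixed digraph there is no need for an instantaneous decrease, and the splitting (1) suffices by itself. Consider the stability condition

**(S)** $0$ is an algebraically simple eigenvalue of $L$, and all other eigenvalues of $L$ have positive real part.

A matrix has the *PF property* if its spectral radius is a simple positive eigenvalue, exceeds the modulus of every other eigenvalue, and has a positive right eigenvector. The next two statements are Theorem 4 and Corollary 1 of [1], with the stability condition read as explained in Remark 3.

**Theorem 3.** *Let $L$ be a signed Laplacian. If $-L$ is EEP, then (S) holds and $e^{-tL}\to\mathbf 1\mathbf w^\top$ as $t\to\infty$, where $L^\top\mathbf w=\mathbf 0$ and $\mathbf 1^\top\mathbf w=1$. Conversely, if (S) holds, then $dI-L$ has the PF property for all sufficiently large $d$.*

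**Corollary 1.** *For a weight balanced signed Laplacian $L$, the matrix $-L$ is EEP if and only if (S) holds. When $L$ is normal, both conditions are equivalent to $L+L^\top$ being positive semidefinite of corank $1$.*

See Appendix B for the proofs.

**Remark 3.** In [1] these results are phrased in terms of $-L$ being "marginally stable of corank 1", which the proofs there take to mean (S). The converse implications require this reading, because nonzero imaginary eigenvalues must be excluded. For instance,
$$
L=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}
$$
has eigenvalues $0,\pm i\sqrt3$. No real shift $dI-L$ has the PF property, and $e^{-tL}$ is orthogonal, hence never positive. This point does not affect Theorems 1 and 2.

## V. Conclusions

The two hypotheses of the switching theorem of [1] have separate and elementary roles. Eventual positivity provides a contraction at one time. Normality preserves the average and makes the squared disagreement convex, so that its initial rate of decrease is at least its mean rate up to that time. Together they give a common Lyapunov function, in continuous and in discrete time, with a rate determined by the smallest entry of one transition matrix per mode.

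## Appendix A. Time-varying digraphs

**Proof of Lemma 1.** Take $R$ and $q=q(P)$ from (1). All rows and columns of $R\geq0$ sum to $q$, and $P\mathbf v=R\mathbf v$ because $\mathbf 1^\top\mathbf v=0$. By the Cauchy–Schwarz inequality,
$$
\|P\mathbf v\|^2=\sum_i\Big(\sum_jR_{ij}v_j\Big)^2\le\sum_i q\sum_jR_{ij}v_j^2=q^2\|\mathbf v\|^2. \qquad\square
$$

**Proof of Theorem 1.** Fix a mode and omit its index $k$. Normality gives
$$
\|L^\top\mathbf 1\|^2=\mathbf 1^\top LL^\top\mathbf 1=\|L\mathbf 1\|^2=0. \tag{5}
$$
Thus $L^\top\mathbf 1=\mathbf 0$, and Lemma 1 applies to $P=e^{-\tau L}$.

Put $H=L+L^\top$, so that $HL=LH$ by normality. For $\mathbf v\in\mathbb R^n$, let $\mathbf y(t)=e^{-tL}\mathbf v$ and $f(t)=\|\mathbf y(t)\|^2$. Then
$$
f'=-\mathbf y^\top H\mathbf y,\qquad
f''=\mathbf y^\top(L^\top H+HL)\mathbf y=\mathbf y^\top H^2\mathbf y=\|H\mathbf y\|^2\ge0 .
$$
Hence $f(\tau)\ge f(0)+\tau f'(0)$. For $\mathbf v\in\mathbf 1^\perp$, this inequality, Lemma 1 and (4) yield
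$$
\mathbf v^\top H\mathbf v\ \ge\ \frac{\|\mathbf v\|^2-\|P\mathbf v\|^2}{\tau}\ \ge\ c\|\mathbf v\|^2. \tag{6}
$$

Now take any solution of (2). Since $L_k\mathbf 1=L_k^\top\mathbf 1=\mathbf 0$ for all $k$, the disagreement obeys $\dot{\boldsymbol\delta}=-L_{\sigma(t)}\boldsymbol\delta$ and stays in $\mathbf 1^\perp$. Between switching times, (6) gives
$$
\frac{d}{dt}\|\boldsymbol\delta\|^2=-\boldsymbol\delta^\top H_{\sigma(t)}\boldsymbol\delta\le-c\|\boldsymbol\delta\|^2 .
$$
The continuous function $e^{ct}\|\boldsymbol\delta(t)\|^2$ is therefore nonincreasing. $\square$

**Proof of Theorem 2.** Again fix a mode. The matrix $I-W$ is normal and annihilates $\mathbf 1$, so the computation (5) gives $W^\top\mathbf 1=\mathbf 1$. Thus Lemma 1 applies to $P=W^\tau$.

Put $H=I-W^\top W$, so that $HW=WH$ by normality. For $\mathbf v\in\mathbf 1^\perp$, let $\mathbf y(t)=W^t\mathbf v$, and consider the decrements
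$$
g(t)=\|\mathbf y(t)\|^2-\|\mathbf y(t+1)\|^2=\mathbf y(t)^\top H\mathbf y(t).
$$
They are nonincreasing, because
$$
g(t)-g(t+1)=\mathbf y(t)^\top(H-W^\top HW)\mathbf y(t)=\|H\mathbf y(t)\|^2\ge0 .
$$
Consequently,
$$
\|\mathbf v\|^2-\|W\mathbf v\|^2=g(0)\ge\frac1\tau\sum_{t=0}^{\tau-1}g(t)=\frac{\|\mathbf v\|^2-\|P\mathbf v\|^2}{\tau}\ge c\|\mathbf v\|^2 .
$$
Along (3), the disagreement obeys $\boldsymbol\delta(t+1)=W_{\sigma(t)}\boldsymbol\delta(t)$ and stays in $\mathbf 1^\perp$. Hence $\|\boldsymbol\delta(t+1)\|^2\le(1-c)\|\boldsymbol\delta(t)\|^2$ for every $t$. $\square$

## Appendix B. Time-invariant digraphs

**Proof of Theorem 3.** The range of $L^\top$ lies in $\mathbf 1^\perp$. The eigenvalues of $L$, counted with multiplicity, are therefore $0$ together with those of the restriction of $L^\top$ to $\mathbf 1^\perp$. All solutions of a linear system tend to zero exactly when all its eigenvalues have negative real part. So (S) is equivalent to
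$$
e^{-tL^\top}\mathbf u\to\mathbf 0\quad\text{for all }\mathbf u\in\mathbf 1^\perp. \tag{7}
$$

Suppose that $P=e^{-\tau L}>0$ with $\tau>0$, and take $R$ and $q=q(P)$ from (1). For $\mathbf u\in\mathbf 1^\perp$ we have $P^\top\mathbf u\in\mathbf 1^\perp$ and
$$
\|P^\top\mathbf u\|_1=\|R^\top\mathbf u\|_1\le\sum_i|u_i|\sum_jR_{ij}=q\|\mathbf u\|_1 .
$$
Iterating, and using that $e^{-sL^\top}$ is bounded for $s\in[0,\tau]$, we obtain (7) and hence (S).

Next assume only (7). Since $L$ is singular, there is $\mathbf w\ne\mathbf 0$ with $L^\top\mathbf w=\mathbf 0$. This vector is fixed by $e^{-tL^\top}$, so it is not in $\mathbf 1^\perp$ and can be scaled to satisfy $\mathbf 1^\top\mathbf w=1$. For each coordinate vector $\mathbf e_i$, applying (7) to $\mathbf e_i-\mathbf w$ gives $e^{-tL^\top}\mathbf e_i\to\mathbf w$. Thus (S) implies
$$
e^{-tL}\to\mathbf 1\mathbf w^\top. \tag{8}
$$

The last assertion follows as in [1]. Under (S), for large $d>0$ every nonzero eigenvalue $\lambda$ of $L$ satisfies
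$$
|d-\lambda|^2=d^2-2d\operatorname{Re}\lambda+|\lambda|^2<d^2,
$$
while $d$ is a simple eigenvalue of $dI-L$ with eigenvector $\mathbf 1$. $\square$

**Proof of Corollary 1.** EEP implies (S) by Theorem 3. If (S) holds and $L$ is weight balanced, then $\mathbf w=\mathbf 1/n$ in (8). The limit is a positive matrix, so $-L$ is EEP.

Let $L$ be normal and put $H=L+L^\top$, so that $H\mathbf 1=\mathbf 0$. If $-L$ is EEP, then (6) shows that $H$ is positive semidefinite of corank $1$. Conversely, such an $H$ satisfies $\mathbf v^\top H\mathbf v\ge c\|\mathbf v\|^2$ on $\mathbf 1^\perp$ for some $c>0$. The last paragraph of the proof of Theorem 1 then gives $e^{-tL}\to\mathbf 1\mathbf 1^\top/n>0$, so $-L$ is EEP. $\square$
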